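\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_p}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\begin{center}
{\bf\large Optimal Estimation of the High-Dimensional Efficient Frontier\\ from Noisy High-Frequency Returns}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many assets the mean-variance efficient frontier can contain when it is estimated from $n$ intraday returns subject to microstructure noise. The integrated covariance matrix is unrestricted, and the spot covariance matrix may vary within constant multiples of it without any smoothness. We prove that the variance of the global minimum variance portfolio of $p$ assets has a uniformly consistent estimator if and only if $p=o(\sqrt n\log n)$. In this range the other two parameters of the frontier are also consistently estimable under a standard growth condition.

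A second transition occurs at $p=N:=\frac14\sqrt{n/\eta}$, where $\eta$ bounds the noise-to-signal ratio of all portfolios. For constant covariance matrices and $p/N\to c\in(0,1)$, the minimax squared relative error is asymptotically equal to $2/(N-p)$. For $c\ge1$ no estimator attains the rate $n^{-1/4}$. Under time variation this rate is still attained for $p$ up to an explicit multiple of $N$, and we prove asymptotic normality in the Gaussian case.
\end{abstract}

\section{Introduction}

In the theory of Markowitz \cite{Mar} and Merton \cite{Mer}, the optimal portfolios of $p$ assets with mean vector $\mu$ and covariance matrix $\Sigma$ lie on the parabola
\begin{equation}
(R-R_{GMV})^2=s\,(V-V_{GMV}).
\end{equation}
Its vertex is the global minimum variance (GMV) portfolio, and its parameters are
\begin{equation}\label{par}
V_{GMV}=\frac1{\one'\Sigma^{-1}\one},\qquad
R_{GMV}=\frac{\one'\Sigma^{-1}\mu}{\one'\Sigma^{-1}\one},\qquad
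s=\mu'\Sigma^{-1}\mu-\frac{(\one'\Sigma^{-1}\mu)^2}{\one'\Sigma^{-1}\one}.
\end{equation}

When $p$ is comparable to the sample size $n$, the sample frontier understates risk (El Karoui \cite{EK}). For i.i.d.\ returns and $p/n\to c\in(0,1)$, Bodnar, Hautsch, Okhrin and Parolya \cite{BHOP} remove the bias by a rescaling that needs no structure in $\Sigma$. Under normality their estimator of $V_{GMV}$ has asymptotic relative variance $2/(n-p)$. Their empirical aim is to follow the frontier of a large market over short periods by means of intraday returns. As they point out, such returns contain microstructure noise and have time-varying covariances, and their theorems cover neither feature. They limit the noise by sampling less often, which means pooling between $5$ and $60$ trading days. This raises the question of how many assets a single day of data can support, and with what accuracy.

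For fixed $p$ the effect of noise is well understood. The optimal rate is $n^{-1/4}$, and the efficiency bounds are due to Gloter and Jacod \cite{GJ}, Rei{\ss} \cite{Rei} and Bibinger et al.\ \cite{BHMR}. For large $p$, most results rely on sparsity, factor structure or exposure constraints \cite{FLY,TWZ,AX,CHLZ}. Without these, Zheng and Li \cite{ZL} and, for noisy data with $p\asymp\sqrt n$, Xia and Zheng \cite{XZ} recover the limiting spectrum of the integrated covariance matrix. They require the spot covariance to be a scalar process times a fixed matrix, and the spectrum does not determine \eqref{par}.

For noiseless i.i.d.\ data, functionals of $\Sigma^{-1}$ have been studied beyond $p=n$ under bounds on the eigenvalues of $\Sigma$. Kong and Valiant \cite{KV} treat the residual variance of a regression. Hong, Li and Pan \cite{HLP} estimate the forms in \eqref{par} consistently for $p=O(n)$, and Lu \cite{Lu} finds the minimax exponent for a regression coefficient.

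We answer the question above in terms of the effective sample size $N=\frac14\sqrt{n/\eta}$, where $\eta$ bounds the noise-to-signal ratio. The minimax squared relative error for $V_{GMV}$ behaves as follows.
\begin{center}
\begin{tabular}{ll}
\hline
number of assets & minimax risk\\
\hline
$p/N\to c\in(0,1)$ & $(2+o(1))/(N-p)$\\
$p/N\to c\in[1,\infty)$ & of larger order than $1/N$\\
$N\le p\le N\log N$ & $N^{-\Theta(N/p)}$, up to constant factors\\
$p\ge N\log N$ & bounded away from zero\\
\hline
\end{tabular}
\end{center}
The first line is for constant covariance matrices. Under time variation it holds as an upper bound with $N$ reduced by an explicit factor. The other lines hold in both cases. To our knowledge these are the first minimax results for the frontier of an unrestricted high-dimensional covariance matrix under noise.

Several ingredients come from earlier work. Local spectral statistics are those of \cite{Rei,BHMR}. Matrix polynomials are estimated by U-statistics as in \cite{KV}, and their combination with a pilot estimator follows \cite{RLTV,CK}. Logarithmic gains from Chebyshev polynomials are familiar from support size estimation \cite{WY}. One lower bound uses weak random spikes, as in \cite{OMH}. The other hides a perturbation at the end of a tridiagonal chain, a device from the complexity theory of optimization \cite{NY}. The main new steps are a variance bound with the exact constant at every order, and the proof that noisy data cannot detect the end of such a chain.

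Section 2 contains the model, the estimator and the consistency threshold. The exact risk and asymptotic normality are treated in Section 2.1. Section 3 concludes, and all proofs are in the appendix (Section 4).

\section{Consistent estimation of the efficient frontier under microstructure noise}

Over one trading period we observe the $p$-dimensional returns
\begin{equation}\label{model}
y_t=\frac{\mu}{n}+\frac1{\sqrt n}\Sigma_t^{1/2}x_t+\Psi_t^{1/2}\varepsilon_t-\Psi_{t-1}^{1/2}\varepsilon_{t-1},\qquad t=1,\dots,n.
\end{equation}
Here $\Sigma_t$ is the spot covariance matrix, $\Psi_t$ is the covariance matrix of the noise in the prices, and $A^{1/2}$ denotes any square matrix with $A^{1/2}(A^{1/2})'=A$. The quantities $\mu,\Sigma_t,\Psi_t$ are nonrandom and unknown. The frontier is \eqref{par} with the integrated covariance matrix $\Sigma=n^{-1}\sum_t\Sigma_t$. We fix known constants $\kappa\ge1$, $K\ge1$ and $\eta>0$, and assume the following.
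\begin{description}
\item[(A1)] $\Sigma$ is positive definite, and $\kappa^{-1}\Sigma\preceq\Sigma_t\preceq\kappa\Sigma$ for all $t$.
\item[(A2)] The entries of all $x_t$ and $\varepsilon_t$ are independent. Each entry $\zeta_i$ has mean zero and variance one, and $\E e^{\theta\zeta_i}\le e^{K\theta^2/2}$ for all real $\theta$.
\item[(A3)] There is a matrix $0\preceq\Psi\preceq\eta\Sigma$ with $\kappa^{-1}\Psi\preceq\Psi_t\preceq\Psi$ for all $t$.
\end{description}
By (A1), the spot variance of each portfolio stays within a factor $\kappa$ of its average. The matrices $\Sigma_t$ need not commute and may jump at every step. By (A3), the noise variance of each portfolio is at most $\eta$ times its integrated variance. Nothing is assumed about the eigenvalues of $\Sigma$, so strong factors are allowed. The case $\kappa=1$ is that of constant covariance matrices. Random volatility that is independent of $(x_t,\varepsilon_t)$ is covered by conditioning.

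Put $N=\frac14\sqrt{n/\eta}$ and $\bar p=\max(p,N)$. We study the minimax risk
\begin{equation}
\mathcal R(n,p)=\inf_{\hat V}\ \sup\ \E\min\Big\{\Big(\frac{V_{GMV}}{\hat V}-1\Big)^2,1\Big\},
\end{equation}
where the infimum is over all possibly randomized estimators and the supremum is over all models satisfying (A1)--(A3). Our estimator is built in three steps.

\medskip\noindent\emph{Local statistics.} Let $\ell=\lceil\sqrt n\log n\rceil$. Let $D$ be the tridiagonal $\ell\times\ell$ matrix with $2$ on the diagonal and $-1$ next to it. Choose an orthonormal basis $\phi_1,\dots,\phi_{\ell-1}$ of $\mathbf 1_\ell^\perp$ with $n\phi_j'D\phi_k=\lambda_j\delta_{jk}$ and $\lambda_1\le\dots\le\lambda_{\ell-1}$. For a tuning constant $\rho>0$ set
\[
q_j=\frac1{\kappa+\rho\lambda_j},\qquad
\vartheta=\frac{\sum_jq_j^2\lambda_j}{\sum_jq_j\lambda_j},\qquad
w_j=\frac{q_j(q_j-\vartheta)}{\sum_iq_i(q_i-\vartheta)},
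\]
so that $\sum_jw_j=1$ and $\sum_jw_j\lambda_j=0$. To the window starting at $t$ we attach
\[
z_{t,j}=\sqrt n\sum_{i=1}^\ell\phi_j(i)\,y_{t+i},\qquad H_t=\sum_jw_j\,z_{t,j}z_{t,j}'.
\]

\noindent\emph{Random design.} Let $h=\lceil n^{2/3}\rceil$. For integers $B\ge B_0\ge1$ put $g=\lfloor(n/h-1)/(B+B_0)\rfloor$. Draw $t_0$ uniformly from $\{0,\dots,h-1\}$. For $i=1,\dots,(B+B_0)g$, block $i$ consists of the windows starting in $t_0+(i-1)h+\{0,\dots,h-\ell-1\}$. Divide the blocks uniformly at random into a pilot group of $B_0g$ blocks and $B$ batches of $g$ blocks. We call $t_0$ and this division the \emph{design}.

Let $S_b$ be the average of $H_t$ over the windows of batch $b$. With a large constant $C_0$ put
\[
J=\Big\lceil\frac{C_0\,\bar p\,\ell B}{nB_0}\Big\rceil,\qquad
\bar\lambda=\frac1J\sum_{j\le J}\lambda_j,\qquad
a=\frac1{4\kappa^2(1+\eta\bar\lambda)}.
\]
The pilot matrix $P$ is $2\kappa$ times the average of $z_{t,j}z_{t,j}'$ over all pilot windows and all $j\le J$.

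\medskip\noindent\emph{Inversion.} Write $\avg$ for the average over tuples of distinct batch indices. For a polynomial $f(x)=\sum_kf_kx^k$ that approximates $1/x$ on $[a,1]$, we estimate $\Sigma^{-1}$ by
\begin{equation}\label{est}
\hat\Omega_f=\sum_kf_k\,\avg\,(P^{-1}S_{b_1})\cdots(P^{-1}S_{b_k})P^{-1}.
\end{equation}
Estimators are defined arbitrarily when an inverse does not exist. Our first tuning is
\begin{equation}\tag{T1}
B=B_0=\lceil\log n\rceil,\quad \rho=1/\bar\lambda,\quad L=\lfloor\epsilon_0\log n\rfloor,\quad
1-xf(x)=\frac{\mathsf T_L\big(\frac{1+a-2x}{1-a}\big)}{\mathsf T_L\big(\frac{1+a}{1-a}\big)},
\end{equation}
where $\mathsf T_L$ is the Chebyshev polynomial and $\epsilon_0$ is small. The constants $C_0$ and $\epsilon_0$ depend only on $\kappa,K,\eta$.

\begin{theorem}\label{th1}
There are positive constants $c_1,c_2,n_0$, depending only on $\kappa,K,\eta$, such that for all $n\ge n_0$ and all $p\ge N$,
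\begin{equation}\label{main}
c_1N^{-c_2N/p}\le\mathcal R(n,p)\le c_2N^{-c_1N/p}.
\end{equation}
For any sequence $p=p(n)$,
\[
\mathcal R(n,p)\to0\quad\text{if and only if}\quad p=o(\sqrt n\log n).
\]
The lower bound holds already for Gaussian data with constant covariance matrices and known $\mu$ and $\Psi$.
\end{theorem}

The logarithm has a simple explanation. An invertible pilot needs at least $p$ frequencies, and for $p\gg N$ most of them may be dominated by noise. Relative to the pilot, $\Sigma$ can then have condition number of order $(p/N)^2$. Inverting it takes a polynomial of degree much larger than $p/N$, while only degrees up to order $\log n$ can be estimated. The lower bound shows that no method avoids this obstacle.

For the other two parameters, split the pilot blocks into two halves. Let $\hat\mu_1,\hat\mu_2$ be the averages of $(n/\ell)\sum_{i=1}^\ell y_{t+i}$ over the windows of each half. With $\hat\Omega=\hat\Omega_f$ tuned by (T1), set
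\[
\hat V=\frac1{\one'\hat\Omega\one},\qquad \hat R=\hat V\,\one'\hat\Omega\hat\mu_1,\qquad \hat s=\hat\mu_1'\hat\Omega\hat\mu_2-\hat R^2/\hat V .
\]
We use the growth condition and the normalization of Theorem 2.1 in \cite{BHOP}.

\begin{corollary}\label{cor}
Assume (A1)--(A3), and let $\one'\Sigma^{-1}\one$ and $\mu'\Sigma^{-1}\mu$ be of exact order $p^q$ for some $q\ge1$. If $p\to\infty$ and $p=o(\sqrt n\log n)$, then $\hat R-R_{GMV}$, $p^q(\hat V-V_{GMV})$ and $p^{-q}(\hat s-s)$ tend to zero in probability.
\end{corollary}

\subsection{Exact minimax risk and asymptotic normality}

For efficiency the pilot must use a vanishing share of the data. With $l=\lceil\log n\rceil$, our second tuning is
\begin{equation}\tag{T2}
B=l^{11},\quad B_0=l^{10},\quad\rho=\eta,\quad L=l^5,\quad f(x)=\sum_{k=0}^L(1-x)^k.
\end{equation}
Let $\tilde\Omega$ be the mean of $\hat\Omega_f$ over $n$ independent designs, and let $\tilde V=1/(\one'\tilde\Omega\one)$. Put $N_\kappa=\kappa^{-3/2}N$.

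\begin{theorem}\label{th2}
Let $p/N\to c\in(0,\infty)$, and put $c_\kappa=\kappa^{3/2}c$.
\begin{enumerate}
\item[a)] If $c_\kappa<1$, then uniformly under (A1)--(A3),
\[
\E\min\{(V_{GMV}/\tilde V-1)^2,1\}\le\frac{2+o(1)}{N_\kappa-p}.
\]
\item[b)] If $c<1$, then $\liminf N\mathcal R(n,p)\ge2/(1-c)$. If $c\ge1$, then $N\mathcal R(n,p)\to\infty$.
\end{enumerate}
In particular, for $\kappa=1$ and $c<1$,
\begin{equation}\label{exact}
\mathcal R(n,p)=\frac{2+o(1)}{\frac14\sqrt{n/\eta}-p}.
\end{equation}
\end{theorem}

Formula \eqref{exact} joins two known expressions. As $c\to0$ it becomes the bound $8\sqrt{\eta/n}$ of \cite{GJ}. With $n$ in place of $N$ it is the variance found in \cite{BHOP}.

\begin{theorem}\label{th3}
Assume (A1)--(A3) with Gaussian entries, and let $p/N_\kappa\to c_\kappa\in(0,1)$. Then there are numbers $\sigma_n^2\le2/(1-c_\kappa)$, depending on the model, such that the bounded Lipschitz distance between the law of $\sqrt{N_\kappa}\,(V_{GMV}/\tilde V-1)$ and $\mathcal N(0,\sigma_n^2)$ tends to zero.
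\end{theorem}

With $z_\beta$ the standard normal quantile, it follows that
\[
I_{1-\alpha}(V_{GMV})=\Big[\tilde V-z_{1-\alpha/2}\sqrt{\tfrac2{N_\kappa-p}}\,\tilde V,\ \ \tilde V+z_{1-\alpha/2}\sqrt{\tfrac2{N_\kappa-p}}\,\tilde V\Big]
\]
has asymptotic coverage at least $1-\alpha$, uniformly over Gaussian models. For $\kappa=1$, inequality \eqref{lam} below shows that uniform coverage fails if $z_{1-\alpha/2}$ is replaced by a smaller constant, whichever estimator is used in place of $\tilde V$.

\section{Conclusions}

Noisy intraday returns support consistent estimation of the efficient frontier for $o(\sqrt n\log n)$ assets, and for no more unless structure is imposed. For constant covariance matrices, the fixed-dimensional rate survives exactly when the limit of $p/N$ is below one, and the dimension then costs the factor $(1-p/N)^{-1}$.

Some questions remain. The constants in the exponents of \eqref{main} do not match. For $\kappa>1$ we only place the loss of the rate $n^{-1/4}$ between $p=N_\kappa$ and $p=N$. Leverage effects, serially dependent noise and asynchronous trading lie outside the model. Finally, the estimator is designed to establish the limits: its tuning is asymptotic, direct evaluation takes quasi-polynomial time, and we make no claim about its finite-sample performance.

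\section{Appendix}

Throughout, $n$ is large and $C$ denotes constants that depend only on $\kappa,K,\eta$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean or spectral norm, the Frobenius norm and the $L^2$ norm, and $e_i$ for coordinate vectors. The vector $\zeta$ collects all entries in (A2).

The assumptions are preserved under $y_t\mapsto Ay_t$ with $A$ invertible. If vectors are transformed by $u\mapsto Au$, then $u'\Sigma^{-1}v$, $u'\hat\Omega_fv$ and $\|u\|_*:=(u'\Sigma^{-1}u)^{1/2}$ do not change. We may therefore choose coordinates freely.

For centered jointly Gaussian variables, $\wick{G_1\cdots G_m}$ denotes the Wick product, extended linearly to sums. By \cite[Theorem 3.9]{Jan},
\begin{equation}\label{wick}
\E\big[\wick{G_1\cdots G_m}\ \wick{\tilde G_1\cdots\tilde G_m}\big]=\sum_\pi\prod_{k=1}^m\E\,G_{\pi(k)}\tilde G_k,
\end{equation}
where $\pi$ runs over the permutations of $\{1,\dots,m\}$. We begin with two lemmas on long matrix products and one on the statistics $S_b$ and $P$.

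\begin{lemma}\label{walk}
Let $G$ be a symmetric centered Gaussian matrix with independent entries on and above the diagonal, and let $\E G_{ij}^2\le(1+\delta_{ij})s_is_j$ with $s_i\ge0$. Let $X$ be the sum of $\wick{G_{i_0i_1}\cdots G_{i_{m-1}i_m}}$ over $(i_0,i_m)\in\mathcal E$ and $i_k\in\mathcal I_k$, $0<k<m$, for arbitrary index sets $\mathcal E,\mathcal I_k$. Then
\[
\E X^2\le8m^3\Big(\sum_{(i,j)\in\mathcal E}s_is_j\Big)\prod_{k=1}^{m-1}\Big(\sum_{i\in\mathcal I_k}s_i^2+2m\max_{i\in\mathcal I_k}s_i^2\Big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{walk}:}
View $\gamma=(i_0,\dots,i_m)$ as a walk with $m$ labelled steps. We have $0\le\E G_{ij}G_{i'j'}\le s_is_j(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})$. Hence \eqref{wick} gives
\[
\E X^2\le\sum_\gamma r(\gamma)\,s_{i_0}s_{i_m}\prod_{0<k<m}s_{i_k}^2,
\]
where $r(\gamma)$ counts the ways to order and orient the steps of $\gamma$ so that they again form a walk.

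Cut each step into two halves. A rearrangement is determined by its first half-step, its last half-step, and a pairing of the remaining half-steps at each vertex. Let $n_i=\#\{0<k<m:i_k=i\}$. At most $2n_i$ half-steps remain at $i$, except that $2n_i+2$ may remain if $i=i_0=i_m$. The exception costs a factor $2n_i+1\le2m$. Therefore
\[
r(\gamma)\le8m^3\prod_i(2n_i-1)!!=8m^3\prod_{0<k<m}\big(1+2\#\{0<k'<k:i_{k'}=i_k\}\big).
\]
Now sum over $i_{m-1},\dots,i_1$ in this order. \qed

\begin{lemma}\label{chain}
Let $\xi_1,\dots,\xi_m$ be independent centered real symmetric $p\times p$ matrices with $\Var(\tr F\xi_k)\le2\tau\|F\|_F^2$ for all real symmetric $F$. For nonrandom complex matrices $R_k$ and real unit vectors $u,v$,
\[
\E\Big|\sum_\pi u'R_0\xi_{\pi(1)}R_1\cdots\xi_{\pi(m)}R_mv\Big|^2\le m!\,\tau^mZ_m\prod_{k=0}^m\|R_k\|^2.
\]
Here $Z_m\le8m^3(p+2m)^{m-1}$, and $Z_m=2p^{m-1}+O(p^{m-2})$ for fixed $m$.
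\end{lemma}

\noindent\textbf{Proof of Lemma \ref{chain}:}
Let $W,W_1,\dots,W_m$ be i.i.d.\ symmetric centered Gaussian matrices with $\E W_{ij}W_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$. Then $\Var(\tr FW)=2\|F\|_F^2$. The real and imaginary parts of the sum are linear in each $\xi_k$. Replacing the $\xi_k$ by $\sqrt\tau W_k$ one at a time can therefore only increase the left side.

Expand the square and use the covariance formula for each $W_k$. Every resulting term is a product of two bilinear forms and some number $j$ of traces. Each $R_k$ and each $\bar R_k$ occurs in it once, possibly transposed. Its modulus is at most $p^j\prod\|R_k\|^2$, and it equals $p^j$ when all $R_k=I$ and $u=v=e_1$. By \eqref{wick}, the inequality thus holds with $Z_m=\E\big(\wick{(W^m)_{11}}\big)^2$.

Lemma \ref{walk} gives the bound on $Z_m$. For fixed $m$, all but $O(p^{m-2})$ of the $p^{m-1}$ walks from $1$ to $1$ have distinct interior vertices different from $1$. Each of these has exactly two rearrangements from $1$ to $1$, namely itself and its reversal. \qed

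\begin{lemma}\label{batch}
Assume (A1)--(A3) and $p\le N\log N$, and use (T1) or (T2). Let $T_b$ be the mean of $S_b$ given the design.
\begin{enumerate}
\item[a)] Given the design, the pilot data and $S_1,\dots,S_B$ are independent. In coordinates with $\Sigma\preceq I$ and $\Psi\preceq\rho I$, and for symmetric $F$, we have $\tr FS_b=\zeta'M\zeta$ with $M$ symmetric and
\[
\Var(\tr FS_b)\le2\tau\|F\|_F^2,\quad \|M\|\le C\tau\|F\|,\quad\tau=(4+o(1))\kappa^{3/2}(B+B_0)\sqrt{\rho/n}.
\]
\item[b)] In coordinates with $\Sigma=I$, we have $\|T_b\|\le C\log^2n$ and $\|\E T_b-I\|\le n^{-2/7}$. With probability at least $1-n^{-3}$, $\max_b\|T_b-I\|\le n^{-1/7}$.
\item[c)] We have $a^{-1}\asymp\bar\lambda\asymp(\bar pB/(NB_0))^2$. With probability at least $1-n^{-3}$,
\[
\Sigma+\bar\lambda\Psi\preceq P\preceq a^{-1}\Sigma.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{batch}:}
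By interlacing, $\lambda_j$ lies between the values of $4n\sin^2(\pi i/(2\ell+2))$ at $i=j$ and $i=j+1$. Thus $\lambda_j\asymp nj^2/\ell^2$. This gives the order of $\bar\lambda$, and $1/(C\log^2n)\le\rho\le C$.

Put $k=\ell/\sqrt{n\rho}$, so that $k\to\infty$ and $k\le C\log^2n$. Then $\rho\lambda_j\asymp(j/k)^2$ and $\rho\lambda_{\lceil xk\rceil}\to\pi^2x^2$. By dominated convergence, $\sum q_j=O(k)$ and
\[
\sum_jq_j^2\sim k\int_0^\infty\frac{dx}{(\kappa+\pi^2x^2)^2}=\frac k{4\kappa^{3/2}}.
\]
Since $\rho\lambda_jq_j=1-\kappa q_j$, we get $\vartheta=O(k/\ell)$. It follows that
\begin{equation}\label{weights}
\sum_j\frac{w_j^2}{q_j^2}\sim\frac{4\kappa^{3/2}}k,\qquad\max_j\frac{|w_j|}{q_j}\le\frac Ck,\qquad\sum_j\frac{|w_j|}{q_j}\le C.
\end{equation}

The drift cancels in $z_{t,j}$ because $\phi_j\perp\mathbf 1_\ell$. By summation by parts, the covariance matrix $\mathcal C_t$ of the stacked vector $(z_{t,j})_j$ satisfies
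\begin{equation}\label{cov}
\kappa^{-1}\diag_j(\Sigma+\lambda_j\Psi)\preceq\mathcal C_t\preceq\diag_j(\kappa\Sigma+\lambda_j\Psi).
\end{equation}
With $\phi_j(0)=\phi_j(\ell+1)=0$, put $\omega_i=\sum_jw_j\phi_j(i)^2$ and $\omega_i^*=n\sum_jw_j(\phi_j(i)-\phi_j(i+1))^2$. Then
\begin{equation}\label{mean}
\E H_t=\sum_{i=1}^\ell\omega_i\Sigma_{t+i}+\sum_{i=0}^\ell\omega_i^*\Psi_{t+i},\quad\sum\omega_i=1,\quad\sum\omega_i^*=0,\quad\sum(|\omega_i|+\rho|\omega_i^*|)\le C.
\end{equation}

a) Window $t$ involves only innovations with times in $[t,t+\ell]$. Different blocks thus involve disjoint innovations, and so do different windows in one residue class modulo $\ell+1$.

For Gaussian entries, $\Var(\tr FH_t)=2\tr(A\mathcal C_tA\mathcal C_t)$ with $A=\diag_j(w_jF)$. This expression is monotone in $\mathcal C_t\succeq0$, and $\mathcal C_t\preceq\diag_j(I/q_j)$. So it is at most $2\|F\|_F^2\sum w_j^2/q_j^2$. Likewise, the matrix of the quadratic form $\tr FH_t$ has norm at most $\|F\|\max|w_j|/q_j$.

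A batch has $\nu=g(h-\ell)\sim n/(B+B_0)$ windows. Splitting them into residue classes, we see that both bounds hold for $S_b$ with an additional factor $(\ell+1)/\nu$. By \eqref{weights}, this proves the claim for Gaussian entries.

For general entries the variance changes by at most $C\sum_iM_{ii}^2$. By \eqref{mean}, the diagonal $p\times p$ block of $M$ belonging to one $x_t$ or $\varepsilon_t$ has Frobenius norm at most $C\|F\|_F/\nu$. At most $2gh$ of these blocks are nonzero. The change is therefore $O(\|F\|_F^2/\nu)=o(\tau\|F\|_F^2)$.

b) By \eqref{mean}, $\|\E H_t\|\le C\log^2n$ and $n^{-1}\sum_{t=0}^{n-\ell}\E H_t=I+O(\ell\log^2n/n)$. Let $\bar T$ be the average of $\E H_t$ over the windows of all blocks. These make up all but a fraction $O(\ell/h+Bh/n)$ of the possible windows, so $\|\bar T-I\|=o(n^{-1/7})$. Over the choice of $t_0$, every starting point in $[h,(B+B_0)gh-1]$ is used with the same probability. Hence $\E T_b=\E\bar T=I+O(Bh\log^2n/n)$.

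Given $t_0$, the matrix $T_b$ is the mean of $g$ block means sampled without replacement. The matrix Bernstein inequality for such samples \cite{GN} gives
\[
\mathbb P(\|T_b-\bar T\|>x)\le2p\exp\{-gx^2/(C\log^4n)\},\qquad0<x\le1.
\]
Take $x=n^{-1/7}/2$ and note that $g=n^{1/3-o(1)}$.

c) Condition on the design, and choose coordinates with $\Sigma+\bar\lambda\Psi=I$. By \eqref{cov}, $2I\preceq\E P\preceq2\kappa^2I$. Let $v$ be a unit vector. As $\lambda_J\le C\bar\lambda$, the vector $(v'z_{t,j})_{j\le J}$ has covariance matrix at most $CI$. Using residue classes again, $v'Pv=\zeta'M\zeta$ with $M\succeq0$, $\tr M\le C$ and
\[
\|M\|\le\frac{C\ell}{JB_0\nu}\le\frac{C}{C_0\bar p},
\]
where $C$ does not depend on $C_0$. The Hanson--Wright inequality \cite{RV} states that
\begin{equation}\label{HW}
\mathbb P(|\zeta'M\zeta-\tr M|>x)\le2\exp\{-C^{-1}\min(x^2/\|M\|_F^2,\ x/\|M\|)\}.
\end{equation}
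Apply it with $x=1/2$ and $\|M\|_F^2\le\|M\|\tr M$ on a $1/4$-net of the sphere with at most $9^p$ points. For large $C_0$ we obtain $\|P-\E P\|\le1$ with probability at least $1-e^{-\bar p}$. Then $I\preceq P\preceq4\kappa^2I\preceq a^{-1}\Sigma$. \qed

\medskip
Let $\mathcal G$ be the intersection of the events in parts b) and c). It depends only on the design and the pilot data. We write $\xi_b=S_b-T_b$.

\medskip\noindent\textbf{Proof of Theorem \ref{th1}, upper bound:}
The bound is trivial for $p>N\log N$. Let $p\le N\log N$ and use (T1) with $\epsilon_0\le1/2$. Condition on a design and pilot data in $\mathcal G$, and choose coordinates with $P=I$. Lemma \ref{batch} gives
\[
aI\preceq\Sigma\preceq I,\qquad\Psi\preceq\rho I,\qquad\|T_b-\Sigma\|\le n^{-1/7},\qquad\tau\le CB/\bar p.
\]
For $k\le L$ and unit vectors $u,v$, substitute $S_b=T_b+\xi_b$ in $\avg u'S_{b_1}\cdots S_{b_k}v$. The term without any $\xi_b$ differs from $u'\Sigma^kv$ by at most $C^kn^{-1/7}$.

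Consider one of the other $2^k-1$ terms, with $m\ge1$ factors $\xi_b$, and fix the indices of its factors $T_b$. What remains is an average over at least $(B/2)^m$ tuples. Tuples with different underlying sets give uncorrelated contributions. By Lemma \ref{chain}, the second moment of this average is at most $4^k(2\tau/B)^mZ_m\le C^k/\bar p$. Therefore
\[
\|\avg u'S_{b_1}\cdots S_{b_k}v-u'\Sigma^kv\|_2\le C^kn^{-1/7}.
\]

Since $a\le1/4$, we have $|f|\le C^L$ on the complex unit circle, so $|f_k|\le C^L$. Moreover, $\mathsf T_L(\frac{1+a}{1-a})\ge\frac12e^{2L\sqrt a}$, so $|1-xf(x)|\le2e^{-2L\sqrt a}$ on $[a,1]$. Finally $\|u\|\le\|u\|_*$ and $\sqrt a\asymp N/\bar p$. Choosing $\epsilon_0$ with $C^L\le n^{1/14}$, we obtain
\begin{equation}\label{bil}
\frac{\|u'(\hat\Omega_f-\Sigma^{-1})v\|_2}{\|u\|_*\|v\|_*}\le2e^{-2L\sqrt a}+C^Ln^{-1/7}\le CN^{-N/(C\bar p)}
\end{equation}
for all nonzero $u,v$ determined by the design and the pilot data. The choice $u=v=\one$ proves the upper bound. It also shows that $\mathcal R(n,p)\to0$ for $p\le N$. \qed

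\medskip
We turn to lower bounds. By a change of coordinates, estimating $1/V_{GMV}$ is equivalent to estimating $e_1'\Sigma^{-1}e_1$ in relative error. This quantity is unchanged if an independent asset with known law is appended. Hence $\mathcal R(n,p)$ is nondecreasing in $p$.

Consider Gaussian data with $\mu=0$, $\Sigma_t=I+\Delta$ and $\Psi_t=\rho I$. Then (A3) holds if $I+\Delta\succeq(\rho/\eta)I$. Diagonalizing the $n\times n$ version of $D$ and rescaling turns the data into independent vectors
\begin{equation}\label{seq}
z_j\sim\mathcal N_p(0,I+\alpha_j\Delta),\qquad\alpha_j=\Big(1+4n\rho\sin^2\frac{\pi j}{2n+2}\Big)^{-1},\qquad j=1,\dots,n.
\end{equation}
As $\alpha_j\le(1+\rho j^2/n)^{-1}$, we have $\sum\alpha_j^2\le\frac\pi4\sqrt{n/\rho}$. For $\rho=\eta$, dominated convergence gives $\sum\alpha_j^2\sim N$.

Let $\partial_{ii'}$ be the derivative with respect to $\Delta$ in the direction $(e_ie_{i'}'+e_{i'}e_i')/2$. Let $\partial^k$ be the $k$th power of the matrix of operators $(\partial_{ii'})$.

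\begin{lemma}\label{der}
In the model \eqref{seq}, let $F(\Delta)=\E_\Delta\varphi$ for a test $0\le\varphi\le1$, and let $K_k=\partial^kF(\Delta)$. Suppose that $\Delta$ has rank at most $r$ and that $I+\Delta\succeq\frac\delta2I$, where $0<\delta\le1$ and $20r\le\delta^2p$. Then for $1\le k\le r$,
\[
\max\{|\tr K_k|,\ p^{-1}\|K_k\|\}\le8k^{3/2}\Big\{\frac p2\Big(\sum_j\alpha_j^2+4k\Big)\Big\}^{k/2}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{der}:}
A rotation of the data conjugates $K_k$, so we may evaluate it at a diagonal $\Delta$. The joint density $\mathsf f$ of the coordinates $z_{ij}$ satisfies the heat equation
\[
\partial_{ii'}\mathsf f=\frac12\sum_j\alpha_j\frac{\partial^2\mathsf f}{\partial z_{ij}\,\partial z_{i'j}}.
\]
Apply it $k$ times and use Rodrigues' formula for Hermite polynomials. This gives
\[
K_k=2^{-k}\,\E_\Delta\big[\varphi\ \wick{(GG')^k}\big],\qquad G_{ij}=\frac{\sqrt{\alpha_j}\,z_{ij}}{1+\alpha_j\Delta_{ii}}.
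\]
The $G_{ij}$ are independent with variances at most $s_i\alpha_j$, where $s_i=1$ if $\Delta_{ii}=0$ and $s_i=2/\delta$ otherwise. In particular $\sum s_i^2+4k\max s_i^2\le2p$.

Apply Lemma \ref{walk} with $m=2k$ to walks that alternate between assets, with weights $s_i$, and frequencies, with weights $\alpha_j$. It shows that the trace and each entry of $\wick{(GG')^k}$ have second moment at most $64k^3(2p)^k(\sum\alpha_j^2+4k)^k$. The Cauchy--Schwarz inequality completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th1}, lower bound:}
Let $C_1$ be a large absolute constant. First assume $10C_1N\le p\le N\log N$, and put
\[
\delta=(C_1N/p)^2\in[\log^{-2}N,\ 1/100],\qquad\rho=\eta\delta/2,\qquad L=\lceil\log p\rceil.
\]
Then $\sum\alpha_j^2\le5p/C_1$ in \eqref{seq}.

\smallskip\emph{The priors.} Let $\Lambda$ be the graph Laplacian of the path $0,1,\dots,L$. For $\theta\in[0,1]$ put
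\[
A_\theta=(\delta-1)I+\Lambda+\theta e_Le_L'.
\]
This matrix is tridiagonal with absolute row sums at most $4$. Let $U=(u_0,\dots,u_L)$, where $u_0=e_1\in\mathbb R^p$ and $u_1,\dots,u_L$ are i.i.d.\ $\mathcal N_p(0,I/p)$. Set $\Delta=UA_\theta U'$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\chi=\psi(\sqrt p\,\|U'U-I\|_F^2)$. By Bernstein's inequality for the entries of $U'U$, the argument of $\psi$ exceeds $1$ with probability at most $e^{-p^{1/3}}$. Prior $\theta$ is the law of $\Delta$ after reweighting $U$ by $\chi/\E\chi$.

On the support of $\chi$, the polar factor $\mathsf O$ of $U$ has orthonormal columns and $\|U-\mathsf O\|\le Cp^{-1/4}$. Thus $\Sigma=I+\mathsf OA_\theta\mathsf O'+O(p^{-1/4})\succeq\frac\delta2I$, so (A3) holds. Also
\begin{equation}\label{target}
e_1'\Sigma^{-1}e_1=g_\theta+O(p^{-1/4}\delta^{-2}),\qquad g_\theta=\big((I+A_\theta)^{-1}\big)_{00}.
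\end{equation}

\smallskip\emph{The targets are separated.} Let $\Gamma=(\delta I+\Lambda)^{-1}$, and define $\omega\in(0,\sqrt\delta]$ by $2\cosh\omega=2+\delta$. The three-term recurrence shows that $\Gamma_{k0}$ is proportional to $\cosh((L+\frac12-k)\omega)$. Hence $\Gamma_{L0}\ge e^{-L\omega}\Gamma_{00}$. By symmetry, $\Gamma_{LL}=\Gamma_{00}\ge1/(1+\delta)\ge\frac12$. The Sherman--Morrison formula gives
\[
\frac{g_0-g_1}{g_0}=\frac{\Gamma_{L0}^2}{\Gamma_{00}(1+\Gamma_{LL})}\ge d:=\tfrac13e^{-2L\sqrt\delta}.
\]
Since $d\ge p^{-1/5}/4$, the remainder in \eqref{target} is $o(dg_0)$.

\smallskip\emph{The mixtures are close.} Fix a test $\varphi$. By Lemma \ref{der} with $r=L+1$, and for $C_1$ large enough, we have on the support of $\chi$
\begin{equation}\label{Kk}
|\tr K_k|\le(p/100)^k,\qquad\|K_k\|\le p\,(p/100)^k,\qquad1\le k\le L+1.
\end{equation}
Put $m_k(j)=\E[\chi\,u_j'K_ku_L]$, so that $\frac d{d\theta}\E[\chi F(\Delta)]=m_1(L)$. Let $j\ge1$. The derivative of $\Delta$ in the $i$th coordinate of $u_j$ is $e_iv'+ve_i'$, where $v=\sum_{j'}(A_\theta)_{jj'}u_{j'}$. Gaussian integration by parts in $u_j$ therefore gives
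\begin{equation}\label{rec}
m_k(j)=\frac2p\sum_{j'}(A_\theta)_{jj'}m_{k+1}(j')+\frac{\mathbf 1\{j=L\}}p\,\E[\chi\tr K_k]+\frac1p\,\E[(\nabla_{u_j}\chi)'K_ku_L].
\end{equation}
Each use of \eqref{rec} lowers $j$ by at most one. It can thus be used $L$ times before the nonrandom vector $u_0$ appears.

Let $M_k=p^{1-k}\max_{j\ge L+1-k}|m_k(j)|$. We have $\E\|\nabla_{u_j}\chi\|\le Cpe^{-p^{1/3}}$. So \eqref{Kk} and \eqref{rec} yield
\[
M_k\le8M_{k+1}+2\cdot100^{-k}\quad(k\le L),\qquad M_{L+1}\le2p^2\,100^{-L-1}.
\]
As $0.08<e^{-2}$ and $L\ge\log p$, it follows that
\[
|m_1(L)|\le0.02\sum_{k\ge0}0.08^k+0.02\,p^2\,0.08^L<0.1.
\]
Integrating over $\theta$ shows that the laws of the data under priors $0$ and $1$ are within $1/5$ in total variation.

An estimate with relative error below $d/4$ identifies the prior when it is compared with $(1-d/2)g_0$. Under one of the priors this comparison fails with probability at least $2/5$. Hence
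\[
\mathcal R(n,p)\ge d^2/40\ge N^{-8C_1N/p}/360.
\]

\smallskip\emph{Other values of $p$.} For $p>N\log N$, monotonicity gives a constant lower bound. For $p=1$ and $\rho=\eta$, the values $\Delta=N^{-1/2}$ and $\Delta=0$ have Kullback--Leibler divergence at most $\sum\alpha_j^2/(4N)\to1/4$. Hence $\mathcal R(n,p)\ge1/(CN)$ for every $p$. This covers $N\le p<10C_1N$ once $c_2\ge10C_1$.

Finally, $N^{-N/p}\to0$ exactly when $p=o(N\log N)$. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor}:}
Given the design, $\hat\mu_1$ and $\hat\mu_2$ are independent and unbiased. Each return enters with a bounded weight. The noise telescopes to at most $2\ell$ terms per block, each with a coefficient $O(1/\ell)$, and there are fewer than $\ell$ blocks. So both covariance matrices are at most $C\Sigma$.

It follows that $\|\hat\mu_i\|_*^2=O_P(p^q)$. It also follows that $\hat\mu_1'\Sigma^{-1}\hat\mu_2-\mu'\Sigma^{-1}\mu$ and $\one'\Sigma^{-1}(\hat\mu_1-\mu)$ are $O_P(p^{q/2})$. By \eqref{bil}, each of the three bilinear forms in \eqref{par} is estimated with error $o_P(p^q)$. This implies the three claims. \qed

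\medskip\noindent\textbf{Proof of Theorem \ref{th2}:}

\noindent a) Choose coordinates with $\Sigma=I$. Then $V_{GMV}/\tilde V=u'\tilde\Omega u$ for a nonrandom unit vector $u$. Take one design, and condition on it and on the pilot data within $\mathcal G$. With $Q=P^{-1}$, Lemma \ref{batch} gives $aI\preceq Q\preceq I$, $a\asymp\log^{-2}n$ and $\tau\sim B/N_\kappa$. We have
\[
\hat\Omega_f=\sum_{k=0}^L\avg\,(I-QS_{b_1})\cdots(I-QS_{b_k})Q=\sum_{m=0}^L(-1)^m\Omega_m,
\]
where $\Omega_m$ collects the terms with $m$ factors $\xi_b$.

To describe $\Omega_m$, fix the indices $b_1,\dots,b_m$ of these factors. From the other batches draw uniformly $m+1$ disjoint lists $(j_{i1},\dots,j_{iL})$ of distinct indices, $i=0,\dots,m$. This is possible because $B\ge L^2+2L$. Put
\[
R_i(z)=\sum_{k=0}^Lz^k(I-QT_{j_{i1}})\cdots(I-QT_{j_{ik}})Q,\qquad
\Phi(z)=R_0(z)\xi_{b_1}R_1(z)\cdots\xi_{b_m}R_m(z).
\]
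Then $\Omega_m$ is the average, over $b_1,\dots,b_m$ and the lists, of the sum of the coefficients of $z^0,\dots,z^{L-m}$ in $\Phi$. With $r=1+a/\log n$, this sum equals
\begin{equation}\label{contour}
\Phi(1)-\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{\Phi(z)\,dz}{z^{L-m+1}(z-1)}.
\end{equation}
The integral has total weight at most $r^{m-L}/(r-1)=o(1)\,r^m$.

We have $\|I-QT_b\|\le1-a+n^{-1/7}\le(1-a/2)/r$. For $|z|\le r$, replacing all $T_b$ by $I$ therefore changes $R_i(z)$ by $O(n^{-1/7}a^{-2})=o(1)$. After the replacement, the value at $z=1$ is $I-(I-Q)^{L+1}$, and the norm is at most
\[
\max_{a\le x\le1}\frac x{1-r(1-x)}\le\frac1{1-1/\log n}.
\]
Thus, uniformly over the lists,
\begin{equation}\label{Rz}
\sup_{|z|\le r}\|R_i(z)\|\le1+o(1),\qquad\|R_i(1)-I\|=o(1).
\end{equation}

The law of the lists depends only on the set $\{b_1,\dots,b_m\}$, and different sets give uncorrelated terms. For each set, apply Lemma \ref{chain} with the lists and $z$ fixed, and then use Minkowski's inequality. Uniformly in $1\le m\le L$, we obtain
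\begin{equation}\label{order}
\|u'\Omega_mu\|_2^2\le\frac{(1+o(1))^m\tau^mZ_m}{B(B-1)\cdots(B-m+1)}\le\Big(\frac{1+o(1)}{N_\kappa}\Big)^mZ_m.
\end{equation}
Different orders are uncorrelated as well. Since $c_\kappa<1$, dominated convergence gives
\begin{equation}\label{var}
N_\kappa\Big\|\sum_{m\ge1}(-1)^mu'\Omega_mu\Big\|_2^2\le2\sum_{m\ge1}c_\kappa^{m-1}+o(1)=\frac2{1-c_\kappa}+o(1).
\end{equation}

Next expand $\Omega_0$ in the differences $T_b-I$, and let $\bar E=B^{-1}\sum_b(T_b-I)$. The constant term is $I-(I-Q)^{L+1}$. The linear term is
\[
-\sum_{j+k\le L-1}(I-Q)^jQ\,\bar E\,(I-Q)^kQ=-\bar E+o(1/n),
\]
because $La\asymp\log^3n$. The remaining terms total $O(n^{-2/7}a^{-3})$. So $\Omega_0=I-\bar E+o(n^{-1/4})$.

Now average over the $n$ designs. By Lemma \ref{batch}.b, the mean of the $n$ i.i.d.\ variables $u'\bar Eu$ has $L^2$ norm $O(n^{-2/7})$. By Minkowski's inequality, \eqref{var} also bounds the mean of the $n$ fluctuation terms, each multiplied by the indicator of its own event $\mathcal G$. All these events occur with probability at least $1-2n^{-2}$, and the loss is at most one. This proves a).

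\medskip\noindent b) Let $w\ge0$ be even, continuous, nondecreasing on $[0,\infty)$ and eventually constant. We show that every sequence of estimators satisfies
\begin{equation}\label{lam}
\liminf_n\ \sup\ \E\,w\big(\sqrt N(V_{GMV}/\hat V-1)\big)\ge\E\,w\big(\mathcal N(0,\sigma^2)\big)\quad\text{whenever }\sigma^2<2\sum_{k\ge0}c^k.
\end{equation}
Part b) follows with $w(x)=\min(x^2,A)$ and $A\to\infty$.

\smallskip\emph{The priors.} Use \eqref{seq} with $\rho=\eta$. Fix an integer $r$ and a number $\epsilon>0$ that is small in terms of $r$ and $c$. Let $\theta_i=\epsilon i/r$ and $\Theta=\diag(\theta_1,\dots,\theta_r)$. For fixed $\beta\in[0,\infty)^r$, let $U$ be a $p\times r$ matrix with first row $(N^{-1/4}\sqrt{\beta_i})_i$ whose other entries are independent fair signs divided by $\sqrt{p-1}$. Put $\Delta=U\Theta U'\succeq0$, so that (A3) holds. Since $U'U\to I$ in probability, the Woodbury formula gives
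\begin{equation}\label{func}
e_1'\Sigma^{-1}e_1=1-N^{-1/2}(\gamma'\beta+o_P(1)),\qquad\gamma_i=\frac{\theta_i}{1+\theta_i}.
\end{equation}
Let $\mathcal L_\beta$ be the density of the mixture with respect to the law at $\Delta=0$, and write $\E_0$ for expectation under that law.

\smallskip\emph{Fourth moments.} Take independent $\Delta_k=U_k\Theta U_k'$ with parameters $\beta^{(k)}$, $k=1,\dots,4$. A Gaussian integral gives $\E_0\prod_k\mathcal L_{\beta^{(k)}}=\E\exp\sum_j\mathcal D(\alpha_j)$, where
\[
\mathcal D(\alpha)=\frac12\sum_k\log\det(I-X_k)-\frac12\log\det\Big(I-\sum_kX_k\Big)
\]
and
\[
X_k=I-(I+\alpha\Delta_k)^{-1}=U_k\big((\alpha\Theta)^{-1}+U_k'U_k\big)^{-1}U_k'.
\]
Expanding the logarithms leaves only traces of words in the $X_k$ that contain at least two different letters. Let $\omega\le2$ be the largest absolute entry of the matrices $U_k'U_{k'}$, $k\ne k'$. A word of length $m$ with at least $j$ cyclic changes of letter has trace at most $r(2r\alpha\epsilon)^m\omega^j$ in modulus. Hence $|\mathcal D(\alpha)|\le C_r\alpha^2\epsilon^2\omega^2$, and the words with three or more different letters contribute $O(\alpha^2\omega^3)$.

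The words in exactly two letters $k,k'$ sum to $-\frac12\log\det(I-\alpha^2\Delta_k\Delta_{k'})$, because
\[
(I+\alpha\Delta_k)(I-X_k-X_{k'})(I+\alpha\Delta_{k'})=I-\alpha^2\Delta_k\Delta_{k'}.
\]
Consequently
\[
\sum_j\mathcal D(\alpha_j)=\frac{(1+o(1))N}2\sum_{k<k'}\sum_{i,i'}\theta_i\theta_{i'}(U_k'U_{k'})_{ii'}^2+O(N\omega^3).
\]
By the central limit theorem, the variables $\sqrt N(U_k'U_{k'})_{ii'}$, $k<k'$, converge jointly to independent normal variables with means $(\beta_i^{(k)}\beta_{i'}^{(k')})^{1/2}$ and variance $1/c$. By Hoeffding's inequality, $\exp(2C_r\epsilon^2N\omega^2)$ is uniformly integrable. The required smallness of $\epsilon$ does not depend on the $\beta^{(k)}$. Evaluating the limiting Gaussian expectation yields
\begin{equation}\label{four}
\E_0\prod_{k=1}^4\mathcal L_{\beta^{(k)}}\to C_*\exp\sum_{k<k'}\beta^{(k)\prime}\mathcal K\beta^{(k')},\qquad
\mathcal K_{ii'}=\frac{\theta_i\theta_{i'}}{2(1-\theta_i\theta_{i'}/c)},
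\end{equation}
with $C_*$ independent of the $\beta^{(k)}$.

\smallskip\emph{The limit experiment.} Fix $d\in\mathbb R^r$ with $\mathcal I=d'\mathcal Kd>0$, and fix $T>0$. Choose $\beta$ so large that $\beta+td\in[0,\infty)^r$ for $|t|\le2T$, and abbreviate $\mathcal L_{\beta+td}$ to $\mathcal L(t)$. If $t_1,t_2,t_1+t_2\in[-2T,2T]$, then \eqref{four} implies
\begin{equation}\label{fe}
\E_0\big(e^{-t_1t_2\mathcal I}\mathcal L(t_1)\mathcal L(t_2)-\mathcal L(t_1+t_2)\mathcal L(0)\big)^2\to0.
\end{equation}
Indeed, the two squares and the product of the two terms have the same limiting mean.

Let $\mathcal L^*$ be any subsequential limit in law of $\mathcal L(t)$ for rational $t$. By uniform integrability $\E\mathcal L^*(t)=1$, and the difference in \eqref{fe} vanishes almost surely for $\mathcal L^*$. The choices $t_2=\pm t_1$ show that $\mathcal L^*(t)$ and $\mathcal L^*(0)$ vanish on the same event for $|t|\le T$. Outside that event, $\log(\mathcal L^*(t)/\mathcal L^*(0))+t^2\mathcal I/2$ is additive in $t$. It thus equals $tY$ for a random variable $Y$. Under the measure with density $\mathcal L^*(0)$ we have $\E e^{tY}=e^{t^2\mathcal I/2}$, so $Y\sim\mathcal N(0,\mathcal I)$.

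The mixtures indexed by rational $|t|\le T$ therefore converge weakly to the experiment $\mathcal N(t,1/\mathcal I)$. By the H\'ajek--Le Cam theorem \cite{LY}, the lower limit of the minimax risks is at least the minimax risk in the limit experiment. By \eqref{func}, the quantity to be estimated is $t\gamma'd$, up to a sign, a known shift and $o_P(1)$. Letting $T\to\infty$ gives the inequality in \eqref{lam} with $\sigma^2=(\gamma'd)^2/\mathcal I$.

\smallskip\emph{The least favorable direction.} With $m_k=\sum_id_i\theta_i^k$ we have
\[
\gamma'd=\sum_{k\ge1}(-1)^{k-1}m_k,\qquad\mathcal I=\frac12\sum_{k\ge1}c^{1-k}m_k^2.
\]
Solve the Vandermonde system $m_k=(-c)^{k-1}$, $k=1,\dots,r$. Then $d=O(\epsilon^{-r})$, so $m_k=O(\epsilon^{k-r})$ uniformly in $k>r$. As $\epsilon\to0$, the ratio $(\gamma'd)^2/\mathcal I$ tends to $2\sum_{k=0}^{r-1}c^k$. Since $r$ is arbitrary, \eqref{lam} follows. \qed

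\medskip\noindent\textbf{Proof of Theorem \ref{th3}:}
We keep the notation of the proof of Theorem \ref{th2}.a. For fixed $m_0$, let $X$ be $\sqrt{N_\kappa}$ times the mean over the $n$ designs of
\[
\sum_{m=1}^{m_0}(-1)^m\avg\,u'\xi_{b_1}\cdots\xi_{b_m}u.
\]
By \eqref{Rz} and Lemma \ref{chain}, dropping the integral in \eqref{contour} and replacing each $R_i(1)$ by $I$ changes a term of fixed order by $o(N^{-1/2})$ in $L^2$. The orders above $m_0$ are controlled by \eqref{order}. Hence $\sqrt{N_\kappa}(V_{GMV}/\tilde V-1)-X\to0$ in probability as first $n\to\infty$ and then $m_0\to\infty$.

Given the designs, $X$ is centered, and its variance is at most $2/(1-c_\kappa)+o(1)$ by Lemma \ref{chain}. This conditional variance is the mean of a bounded function over all $n^2$ pairs of i.i.d.\ designs. It therefore equals $\Var X+o_P(1)$. It remains to prove asymptotic normality of $X$ for fixed designs. Constants may now depend on $m_0$.

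The term of order $m$ is an average of products $u'\bar\xi_1\cdots\bar\xi_mu$, where the $\bar\xi_i$ are the means of $\xi_b$ over $m$ disjoint groups of $\lfloor B/m\rfloor$ batches. For unit vectors $v,\tilde v$, Lemma \ref{batch}.a gives
\[
v'\bar\xi_i\tilde v=\zeta'M\zeta-\tr M,\qquad\|M\|\le C/N,\qquad\|M\|_F^2\le C/N,
\]
with $M$ bilinear in $(v,\tilde v)$. Use \eqref{HW} and the Gaussian bound $\mathbb P(\|M\zeta\|>\|M\|_F+x\|M\|)\le e^{-x^2/2}$ on $1/4$-nets for $v$ and $\tilde v$. Since $p\le N$, we obtain in every fixed $L^k$
\[
\|\bar\xi_i\|=O(1),\qquad\sup_{v,\tilde v}\|\nabla_\zeta(v'\bar\xi_i\tilde v)\|=O(N^{-1/2}),\qquad\sup_{v,\tilde v}\|\nabla_\zeta^2(v'\bar\xi_i\tilde v)\|=O(N^{-1}).
\]
The product rule then gives $\E\|\nabla X\|^4=O(1)$ and $\E\|\nabla^2X\|^4=O(N^{-2})$.

By the second-order Poincar\'e inequality \cite[Theorem 2.2]{Cha}, the total variation distance between $X$ and the normal law with the same mean and variance $\sigma^2$ is at most
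\[
2\sqrt5\,\sigma^{-2}\big(\E\|\nabla X\|^4\,\E\|\nabla^2X\|^4\big)^{1/4}=O(\sigma^{-2}N^{-1/2}).
\]
This tends to zero if $\sigma^2\ge N^{-1/4}$. Otherwise both laws are within $N^{-1/8}$ of the point mass at zero in bounded Lipschitz distance. Let $m_0\to\infty$ slowly and take $\sigma_n^2=\min\{\Var X,\,2/(1-c_\kappa)\}$. \qed

\end{document}
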